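\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF BURNASHEV'S COMPARISON THEOREMS
FOR GAUSSIAN QUADRATIC FORMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
Burnashev's two theorems comparing the distribution functions of nonnegative
Gaussian quadratic forms on an initial interval are given short self-contained
proofs. In the first theorem the auxiliary vectors are taken monotone and an
ambiguous choice of index is made precise; examples show that both
clarifications are needed.
\end{quotation}

\vskip 0.5cm

Throughout, $\xi_1,\ldots,\xi_n$ are independent standard normal variables, and
$$
\beta(x,\bs a)=\mathbf P\left(\sum_{i=1}^n a_i\xi_i^2<x\right),
\qquad \bs a\in\mathbb R^n_+,\quad x\ge 0 .
$$
The problem is to find, for two weight vectors $\bs a$ and $\bs b$, a range
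of $x$ in which
\begin{equation}\label{main}
\beta(x,\bs a)\le\beta(x,\bs b).
\end{equation}
Vectors are compared coordinatewise, and $\bs 1=(1,\ldots,1)$. We call $\bs a$
{\it positive} if all $a_i>0$, and {\it monotone} if $a_1\ge\ldots\ge a_n$.
Clearly \eqref{main} holds for every $x$ when $\bs a\ge\bs b$.

\medskip
{\bf 1. Known comparison results}.
Let $\bs a$ and $\bs b$ be monotone. Bakirov \cite{Bak} proved \eqref{main} for
$x\ge2\sum b_i$ when every partial sum $a_1+\ldots+a_k$ is at least the
corresponding sum for $\bs b$. If $(\ln a_i)$ majorizes $(\ln b_i)$, then
\eqref{main} holds for all $x$; see Yu \cite[Theorem 1]{Yu}, and Okamoto
\cite{Oka} for the case of equal $b_i$. Both hypotheses force $a_1\ge b_1$.

Motivated by signal detection, Burnashev \cite{Bur} gave two theorems that
allow $a_1<b_1$ and yield \eqref{main} on an interval starting at zero. His
Theorem~1 is obtained by adjusting pairs of neighbouring weights infinitely
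many times, each step resting on a comparison of two ellipses, and then
describing the limit vector. His Theorem~2 comes from another iteration.

Neither iteration is needed. We work with an unnormalized Gaussian integral
over a fixed ball. After a shift of the reciprocal weights, the equations that
define the constants of Theorem~1 become inequalities between products, and one
differentiation shows that the integral is monotone under such inequalities.
Theorem~2 follows from a single truncation. No result quoted above is used in
the proofs.

The index in \cite[Theorem 1]{Bur} is defined by two expressions that are
asserted to be equal but can differ. Our formulation agrees with the original
whenever they are equal, and covers all cases (Remark~2). Section~5 shows that
neither expression alone gives a true statement.

\medskip
{\bf 2. The basic estimate}.
Since \eqref{main} is trivial at $x=0$, fix $x>0$ and put
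$$
F(\bs w)=\int\limits_{|\bs y|^2<x}
\exp\left\{-\frac12\sum_{i=1}^n w_iy_i^2\right\}d\bs y,
\qquad \bs w\in\mathbb R^n .
$$
The function $F$ decreases in each coordinate. As $|\bs y|^2<x$ on the domain
of integration,
\begin{equation}\label{shift}
F(\bs w+t\bs 1)\ge e^{-tx/2}F(\bs w),\qquad t\ge0 .
\end{equation}
For positive $\bs a,\bs b$ we always write
$$
u_i=\frac1{a_i},\qquad v_i=\frac1{b_i},\qquad f(i)=v_i-u_i,\qquad
L=L(\bs a,\bs b)=\sum_{i=1}^n\ln\frac{a_i}{b_i}.
$$
The substitution $\xi_i=\sqrt{u_i}\,y_i$ gives
$\beta(x,\bs a)=(2\pi)^{-n/2}(u_1\cdots u_n)^{1/2}F(\bs u)$, so that
$\beta(x,\bs b)/\beta(x,\bs a)=e^{L/2}F(\bs v)/F(\bs u)$. Hence \eqref{main}
holds for $tx\le L$ as soon as
\begin{equation}\label{goal}
F(\bs v)\ge e^{-tx/2}F(\bs u).
\end{equation}
The first instance is the estimate behind \cite[Proposition 1]{Bur}.

\smallskip
P r o p o s i t i o n \,1. {\it Let $\bs a,\bs b$ be positive, let $t\ge0$, and
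let $f(i)\le t$ for all $i$. Then \eqref{main} holds whenever $tx\le L$.}

P r o o f. We have $F(\bs v)\ge F(\bs u+t\bs 1)\ge e^{-tx/2}F(\bs u)$.
$\quad\blacktriangle$

\medskip
{\bf 3. Strengthening by products}.
For ordered vectors, $F$ is monotone in the following stronger sense.

\smallskip
L e m m a. {\it Let $0<p_1\le\ldots\le p_n$ and $0<q_1\le\ldots\le q_n$. If
$\prod_{i=k}^n p_i\le\prod_{i=k}^n q_i$ for $k=1,\ldots,n$, then
$F(\bs p)\ge F(\bs q)$.}

P r o o f. Put $\ell_i=\ln(q_i/p_i)$, so that $\sum_{i=k}^n\ell_i\ge0$ for all
$k$. Join $\bs q$ to $\bs p$ by the path $w_i=q_i^{1-s}p_i^{s}$, $0\le s\le1$,
along which $w_1\le\ldots\le w_n$. Since $dw_i/ds=-\ell_iw_i$, differentiation
under the integral sign and the substitution $\xi_i=\sqrt{w_i}\,y_i$ give
$$
\frac{d}{ds}F(\bs w)=\frac{(2\pi)^{n/2}}{2\,(w_1\cdots w_n)^{1/2}}
\sum_{i=1}^n\ell_im_i,\qquad
m_i=\mathbf E\bigl[\xi_i^2\,;\,Q<x\bigr],\quad
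Q=\sum_{j=1}^n\frac{\xi_j^2}{w_j}.
$$
The $\chi^2_1$ density $(2\pi r)^{-1/2}e^{-r/2}$, multiplied by $r$, is the
$\chi^2_3$ density. So the factor $\xi_i^2$ has the effect of adding to
$\xi_i^2$ an independent $\chi^2_2$ variable $\eta$:
$$
m_i=\mathbf P\left(Q+\eta/w_i<x\right).
$$
Therefore $0\le m_1\le\ldots\le m_n$. Setting $m_0=0$ and summing by parts,
$$
\sum_{i=1}^n\ell_im_i=\sum_{k=1}^n(m_k-m_{k-1})\sum_{i=k}^n\ell_i\ge0 .
$$
Thus $F$ does not decrease along the path. $\quad\blacktriangle$

\smallskip
{\it Remark} 1. The Lemma is essentially known: when the full products are
equal, it is the $\chi^2_1$ case of \cite[Theorem 1]{Yu}, proved there by the
Pr\'ekopa--Leindler inequality and also by reduction to two variables.
Expressing the derivative through an added exponential variable is a device
from \cite{SB} and \cite[Section A.1]{RS}. The summation by parts is the
classical argument for Schur convexity \cite[Chapter 3]{MO}. The contribution
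here is the way the Lemma combines with \eqref{shift} in the proof below.

\smallskip
For positive monotone $\bs a,\bs b$ and $k=1,\ldots,n$, let $T(k)$ and $D(k)$
be the unique solutions, with all factors positive, of
\begin{equation}\label{roots}
\prod_{i=k}^n\bigl(v_i-T(k)\bigr)=\prod_{i=k}^nu_i,\qquad
\prod_{i=k}^n\bigl(u_i+D(k)\bigr)=\prod_{i=k}^nv_i .
\end{equation}
These are equations (9) and (12) of \cite{Bur}. Put
$$
T^*(\bs a,\bs b)=\max_kT(k),\qquad D^*(\bs a,\bs b)=\max_kD(k).
$$
If $L>0$, then $T(1)>0$ and $D(1)>0$, so both maxima are positive.

\smallskip
T h e o r e m \,1. {\it Let $\bs a,\bs b\in\mathbb R^n_+$ be monotone. Then
\eqref{main} holds for
\begin{equation}\label{range}
x\le\sup_{\bs c,\bs d}\;
\frac{L(\bs c,\bs d)}{\min\{T^*(\bs c,\bs d),\,D^*(\bs c,\bs d)\}},
\end{equation}
where the supremum is over positive monotone vectors $\bs c\le\bs a$ and
$\bs d\ge\bs b$ with $L(\bs c,\bs d)>0$.}

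P r o o f. We begin with $\bs c=\bs a$, $\bs d=\bs b$. It is enough to check
\eqref{goal} for $t=D^*$ and for $t=T^*$.

Let $t=D^*$. By \eqref{roots}, $\prod_{i=k}^nv_i\le\prod_{i=k}^n(u_i+t)$ for all
$k$. The Lemma and \eqref{shift} give
$$
F(\bs v)\ge F(\bs u+t\bs 1)\ge e^{-tx/2}F(\bs u).
$$

Let $t=T^*$, and put $p_i=\max\{v_i-t,\varepsilon\}$. For small $\varepsilon>0$
we have $\prod_{i=k}^np_i\le\prod_{i=k}^nu_i$ for all $k$. Indeed, if $v_k>t$
this follows from \eqref{roots} and $t\ge T(k)$, and otherwise the left side
contains the factor $\varepsilon$. Now $\bs v\le\bs p+t\bs 1$, so \eqref{shift}
and the Lemma give
$$
F(\bs v)\ge F(\bs p+t\bs 1)\ge e^{-tx/2}F(\bs p)\ge e^{-tx/2}F(\bs u).
$$

In general, if $x$ is strictly below the supremum, the case just proved applies
to some admissible pair $\bs c,\bs d$, and
$\beta(x,\bs a)\le\beta(x,\bs c)\le\beta(x,\bs d)\le\beta(x,\bs b)$.
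The endpoint follows because $\beta$ is left-continuous in $x$.
$\quad\blacktriangle$

\smallskip
{\it Remark} 2. We check that this is the whole of \cite[Theorem 1]{Bur}. The
numerator there is the same, and $T^*$, $D^*$ appear as $T(k_1)$, $D(k_2)$,
where $k_1$ is defined by
\begin{equation}\label{index}
k_1=\min\{k: f(k)\ge T(k)\}=\max\{k: f(k-1)<T(k)\}
\end{equation}
(the second set is understood to contain $1$), and $k_2$ by the same formula
with $D$ in place of $T$. Removing the $k$th factors in \eqref{roots} shows that
$f(k)-T(k)$ and $T(k)-T(k+1)$ have the same sign, which is then also the sign
of their sum $f(k)-T(k+1)$. So the first expression in \eqref{index} says that
$T$ increases up to $k_1$, and the second says that $T$ does not increase after
$k_1$. Whenever \eqref{index} is consistent, therefore, $T(k_1)=T^*$. In the
same way $D(k_2)=D^*$.

Nor can the iteration in \cite{Bur} give more when \eqref{index} is
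inconsistent. Its steps on $\bs a$ never lower a product $\prod_{i=k}^na_i$,
hence never lower $T(k)$, and $T(k)\le\max_if(i)$ always. So the final value of
$\max_if(i)$, which is the denominator the iteration produces, is at least
$T^*$. For the steps on $\bs b$ it is likewise at least $D^*$.

Finally, the construction in \cite{Bur} is carried out for monotone vectors,
although the supremum there does not repeat this condition. Sorting $\bs c$ and
$\bs d$ preserves $\bs c\le\bs a$, $\bs d\ge\bs b$ and $L(\bs c,\bs d)$, so
arbitrary positive vectors may be used once they are sorted. Example~3 shows
that the sorting cannot be omitted.

\medskip
{\bf 4. Strengthening by truncation}.
Here the vectors need not be monotone. For positive $\bs a,\bs b$ with $L\ge0$,
let $n_1$ be the least $m\ge1$ such that $\sum_{i=1}^j\ln(a_i/b_i)\ge0$ for
all $j=m,\ldots,n$. The next statement is \cite[Theorem 2]{Bur}.

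\smallskip
T h e o r e m \,2. {\it Let $\bs a,\bs b$ be positive, with $L\ge0$ and
$f(1)\le\ldots\le f(n)$, and put $t=f(n_1)$.}

1) {\it If $n_1\ge2$, then $t>0$, and \eqref{main} holds for}
\begin{equation}\label{range2}
x\le\frac1t\left(\sum_{i=1}^{n_1-1}\ln\frac{a_i}{b_i}
+\sum_{i=n_1}^n\ln(1+ta_i)\right).
\end{equation}

2) {\it If $n_1=1$, then \eqref{main} holds for every $x$.}

P r o o f. 1) The partial sums of $\ln(a_i/b_i)$ pass from negative to
nonnegative at $n_1$, so $a_{n_1}>b_{n_1}$ and $t>0$. Define $\bs d\ge\bs b$ by
$1/d_i=\min\{v_i,u_i+t\}$. This minimum is $v_i$ for $i<n_1$ and $u_i+t$ for
$i\ge n_1$, so \eqref{range2} reads $tx\le L(\bs a,\bs d)$. Proposition~1 for the
pair $\bs a,\bs d$ gives $\beta(x,\bs a)\le\beta(x,\bs d)\le\beta(x,\bs b)$.

2) Here $f(1)\ge0$, so all $f(i)\ge0$ and $\bs a\ge\bs b$.
$\quad\blacktriangle$

\medskip
{\bf 5. Examples}.
These concern only the formulation of Theorem~1 and play no part in its proof.
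In the first two, $\bs c=\bs a$ and $\bs d=\bs b$.

\smallskip
1. {\it The first expression in \eqref{index} cannot be used alone.} Let
$\bs u=(1,8,8)$ and $\bs v=(2,2,16+\varepsilon)$. For $n=3$,
$$
F(\bs w)=F(\bs 0)\left(1-\frac{x}{10}(w_1+w_2+w_3)+O(x^2)\right),\qquad x\to0 .
$$
At $\varepsilon=0$ we have $L=0$ and $\sum u_i=17<20=\sum v_i$, so \eqref{main}
fails at some $x_0\in(0,1)$. By continuity it still fails at $x_0$ for small
$\varepsilon>0$. For such $\varepsilon$, the roots $T(1)$ and $D(1)$ are positive
and smaller than $f(1)=1$, so the first expression gives $k_1=k_2=1$. But
$$
L=-\sum_{i=1}^3\ln\bigl(1-T(1)b_i\bigr)\ge T(1)\sum_{i=1}^3b_i>T(1),
$$
and the resulting range would contain $x_0$. The case $\varepsilon=0$ also
contradicts \cite[Corollary 1]{Bur}, which relies on that expression.

\smallskip
2. {\it The second expression cannot be used alone.} If $n\le4$, all
$a_i\le1/2$ and $b_1=1$, then \eqref{main} fails at $x=10$, because
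\begin{equation}\label{ten}
1-\beta(10,\bs b)\ge\mathbf P(\chi^2_1\ge10)>10^{-3}>11e^{-10}
=\mathbf P(\chi^2_4\ge20)\ge1-\beta(10,\bs a).
\end{equation}
Take $\bs u=(2,2,9,9)$ and $\bs v=(1,8,8,9+\varepsilon)$, $\varepsilon>0$. Then
$L>\ln(16/9)$ and $f(3)=-1<\varepsilon=T(4)=D(4)$. The second expression gives
$k_1=k_2=4$ and the range $x\le L/\varepsilon$, which contains $10$ for small
$\varepsilon$.

\smallskip
3. {\it The auxiliary vectors must be sorted.} For $M>4$ let
$$
\bs a=\bs c=(1/2,\,1/2,\,1/2),\qquad \bs b=(1,\,1/M,\,1/M),\qquad
\bs d=(1,\,1/M,\,1/2).
$$
Apply \eqref{roots} to $\bs c,\bs d$ without sorting. Then $L=\ln(M/4)$, the
values of $f$ are $-1$, $M-2$, $0$, and both expressions in \eqref{index} give
$k_1=k_2=2$. Since $0<T(2)<2$ and $D(2)>0$, the resulting range would contain
every $x\le\frac12\ln(M/4)$. For large $M$ this contradicts \eqref{ten}.

\renewcommand{\refname}{\large REFERENCES}
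\end{document}
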